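# Combining the two approaches to constrained stochastic control: approximation in linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article deals with finite-horizon stochastic control problems having finitely many states, controls and random events, nonnegative criteria normalized to $[0,1]$, and a fixed number of expectation or probability constraints. Controls may depend on the past but are not randomized. We combine dynamic programming and Lagrange relaxation into a method that approximates the true, nonconvex value function. The error is an additive $\gamma$ on one chosen criterion, and a factor $1+\varepsilon$ plus $\gamma$ on the others. The number of arithmetic operations is linear in the size of the model, in particular in the horizon, and polynomial in $1/\varepsilon$ and $\ln(1/\gamma)$. For shortest paths under a budget, in a directed graph with $n$ nodes, $m$ arcs and weights in $\{0,\dots,W\}$, the method respects the budget exactly and is optimal within a factor $1+\varepsilon$ after $O\big((m+n\ln n)\,\varepsilon^{-4}\ln^3(nW/\varepsilon)\big)$ operations.

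**Keywords** Stochastic optimal control, expectation and probability constraints, dynamic programming, Lagrange relaxation, approximation schemes, restricted shortest paths.

**AMS subject classification** 90C39, 90C40, 93E20, 68W25.

## 1 Introduction

**Setting** We fix a horizon $T$, a finite state space $S$, a finite control space $U$, and a number $I$ of random events per time step. If the control $u$ is used at time $t$ in the state $x$, the event $\xi_{t+1}=i$ occurs with probability $p_t(x,u,i)$, and the next state is $F_t(x,u,i)$. A *control process* chooses each decision as a function of the events observed so far. No other source of randomness is available. An ordinary Markov decision process is obtained by taking the next state as the event.

There are $k+1$ criteria, with $k\ge1$:

$$J_j(u)=\mathbb E\Big[\sum_{t<T}\ell_{j,t}(X_t,u_t)+\phi_j(X_T)\Big],\qquad j=0,\dots,k. \tag{1.1}$$

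**Assumption 1.** *The functions $\ell_{j,t}$ and $\phi_j$ are nonnegative. The sum inside the expectation in (1.1) is at most 1 along every trajectory, for every initial time and state.*

For nonnegative data, the second requirement is only a choice of units. Given an initial time and state, the value function is

$$V(z)=\min\big\{J_0(u)\;:\;J_j(u)\le z_j,\ j=1,\dots,k\big\}, \tag{1.2}$$

with $\min\emptyset=+\infty$. The chance constraint $\mathbb P[X_T\in K]\ge 1-z_1$ corresponds to $\ell_{1,t}=0$ and $\phi_1=\mathbf 1_{S\setminus K}$. We write

$$M=T\cdot|S|\cdot|U|\cdot I.$$

This is the size of the data, and also the cost of solving one unconstrained problem.

Inequalities between vectors are coordinatewise, and a scalar added to a vector is added to each coordinate. We count arithmetic operations, comparisons and integer parts at unit cost. The constants in $O(\cdot)$ depend only on $k$.

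**Context** Pfeiffer [14] compares two approaches to (1.2), for one constraint on the final state. The first treats the constraint level as a state variable and restricts it to a grid; see also [6, 7]. It approximates $V$ itself, but a rounding error occurs at every time step, so the grid is refined as $T$ grows. An additive accuracy $\varepsilon$ on the level, with no error on the cost, is obtained in $O(MT^2\ln^2(I)\,\varepsilon^{-2})$ operations [14, Theorem 17 and Remark 18].

The second approach is Lagrange relaxation. It solves a number of unconstrained problems that does not depend on $T$ [14, Theorem 19 and Remark 20]. However, it only yields the convex envelope of $V$, which is the value of the problem with randomized controls [1, 16]. The gap may be of order one. This comparison leads to the question studied here: can one approximate $V$ itself with a complexity that depends on the model as mildly as that of Lagrange relaxation?

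Later approximation schemes for non-randomized controls also round at every step. For one constraint, McMahan [12] obtains exactly feasible, nearly optimal controls in time of order $T^7|S|^5|U|\varepsilon^{-3}$, up to factors depending on the numerical data, and indicates a polynomial speed-up. Several constraints, slightly relaxed, are treated in [13].

The question already arises without noise, where (1.2) becomes the *restricted shortest path* problem. Lagrange relaxation for this problem goes back to Handler and Zang [9]. Following Hassin [10], Lorenz and Raz [11] find a feasible path of length at most $1+\varepsilon$ times the optimum in time $O(mn(\ln\ln n+1/\varepsilon))$; see [19] for several criteria. The schemes known to us that improve on the order $mn$ in general graphs are randomized and relax both the length and the budget. For fixed $\varepsilon$ and polynomially bounded weights, Bernstein [5] obtains $m\,n^{o(1)}$ in undirected graphs. Ashvinkumar, Bernstein and Karczmarz [2] obtain $n^2$ and $mn^{3/5}$, up to logarithmic factors, in directed graphs.

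Our main result answers the question positively. Let $\varepsilon,\gamma\in(0,1/2]$ and put

$$L=\ln\frac1{\varepsilon\gamma}.$$

Under assumption 1, we compute in

$$O\big(M\,\varepsilon^{-4k}L^{7k+1}\big) \tag{1.3}$$

operations a list of control processes such that every control process $u$ is matched by a member $\hat u$ of the list:

$$J_0(\hat u)\le J_0(u)+\gamma,\qquad J_j(\hat u)\le(1+\varepsilon)J_j(u)+\gamma,\quad j=1,\dots,k. \tag{1.4}$$

Any of the criteria can play the role of $J_0$. The tolerance $\gamma$ enters (1.3) only through its logarithm, so very small risk levels can be treated with a relative error. For paths with integer weights, $\gamma$ can be removed. This gives a deterministic approximation scheme for restricted shortest paths in directed graphs that is exactly feasible and runs in nearly linear time.

The method keeps a grid of constraint levels, but returns to it only occasionally. In between, it solves a Lagrangian problem, which may run over any number of time steps without rounding. This problem is confined to a small neighbourhood of the current level, and the multiplier may change at each return to the grid. We show that a suitable sequence of multipliers makes the successive errors compensate each other.

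Several ingredients are classical. Exponential prices are used in packing and online routing [4, 15]. Reducing the number of roundings is also the aim of [2, 5]. The stochastic part uses geometric grids of multipliers [8], the Shapley–Folkman lemma [3, 18], a decomposition into heavy paths as in [17], and the binary splitting of random events from [14, Section 4.1]. To our knowledge, the confined Lagrangian step and its analysis are new.

Section 2 introduces a class of discounted path problems and the rule for choosing multipliers. Section 3 gives the method for these problems, its error estimate (proposition 7) and the application to shortest paths (theorem 9). Section 4 reduces the stochastic problem to $O(L)$ path problems and proves (1.3)–(1.4) (theorem 13).

## 2 Lagrange relaxation with a moving multiplier

### 2.1 Discounted networks

**Definition 2.** *A* network *is a finite directed multigraph with a distinguished node $o$, which has no outgoing arc. Each arc $e$ has a discount $\theta_e\in(0,1]$, a cost $c_e\ge0$ and a consumption $a_e\in\mathbb R_+^k$.*

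*A* route *is a finite walk ending at $o$. Its* value *$(c,y)$ is defined recursively: the empty route has value $(0,0)$, and adding an arc $e$ in front of a route changes its value into $(c_e+\theta_ec,\ a_e+\theta_ey)$. A route is* admissible *if $c\le1$, $y\le1$, and the product of its discounts is at least $1/4$.*

In section 4, a discount will be the probability of remaining on a given scenario. A *bundle* is a maximal set of arcs with the same tail, head and discount. We denote by $n\ge2$, $m$ and $m'$ the numbers of nodes, bundles and arcs.

**Assumption 3.** *One of the following holds:*

*(a) the network is acyclic, in which case we set $\tau=m+n$;*

*(b) all discounts are equal to 1, in which case we set $\tau=m+n\ln n$.*

The *size* of an arc is

$$s_e=1-\theta_e+|a_e|_1.$$

It controls the change of consumption that the arc can cause. We let arcs act on triples $Q=(c,y,s)$, whose last component is also called the size:

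$$e\cdot Q=(c_e,a_e,s_e)+\theta_eQ. \tag{2.1}$$

**Lemma 4.** *Let $b\in[0,8]^k$. If $(c,y,s)$ is obtained from a triple $(c_0,b,0)$ by the action of finitely many arcs, then $|y-b|_\infty\le8s$.*

*Proof.* We have $a_e+\theta_ey-b=a_e-(1-\theta_e)b+\theta_e(y-b)$ and $|a_e-(1-\theta_e)b|_\infty\le8s_e$. The result follows by induction. □

### 2.2 The price function

Given $\varepsilon,\gamma\in(0,1/2]$, we set

$$\lambda_0=\frac{\gamma}{2k},\quad \beta=\frac4\varepsilon\Big\lceil\ln\frac{8}{\varepsilon\lambda_0}\Big\rceil,\quad \kappa=\frac{\varepsilon}{4k+8},\quad \eta=\frac{\kappa}{600},\quad r=\frac{\eta}{34\beta},\quad \delta=\eta r. \tag{2.2}$$

In particular, $\delta\le r\le\eta<10^{-4}$. The radius $r$ is of order $\varepsilon^2/L$, and the mesh $\delta$ is of order $\varepsilon^3/L$. None of these numbers depends on the network.

Let $\psi:\mathbb R\to\mathbb R$ and $\Psi:\mathbb R^k\to\mathbb R$ be the increasing functions defined by

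$$\psi(0)=0,\qquad \psi'(\zeta)=\lambda_0\exp\big(\beta\max(\zeta,0)\big),\qquad \Psi(\zeta_1,\dots,\zeta_k)=\sum_{j=1}^k\psi(\zeta_j).$$

We will compare a computed route with a reference route. If $\Delta$ is the excess cost and $\zeta$ the excess consumption, reduced by a small allowance, we will maintain the inequality $\Delta+\Psi(\zeta)\le0$. Thus extra consumption has to be justified by a saving on the cost, at the marginal price $\psi'$.

The first part of the next lemma shows that this inequality controls both errors. The second part shows that a small exchange, made at approximately the current price, preserves the inequality up to a much smaller loss of consumption.

**Lemma 5.** *1. Let $\Delta\ge-1$ and $\zeta\in[-2,+\infty)^k$ satisfy $\Delta+\Psi(\zeta)\le0$. Then $\Delta\le\gamma$ and $\zeta\le\varepsilon/2$.*

*2. Let $\zeta,D\in\mathbb R^k$ and $\lambda\in(0,+\infty)^k$ satisfy $|D|_\infty\le34r$ and $|\ln(\lambda_j/\psi'(\zeta_j))|\le\eta$ for all $j$. Then*

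$$\Psi(\zeta+D-136\eta r)\le\Psi(\zeta)+\lambda\cdot D. \tag{2.3}$$

*Proof.* 1. On $[-2,+\infty)$ we have $\psi\ge-2\lambda_0=-\gamma/k$. Hence $\Delta\le\gamma$ and $\psi(\zeta_j)\le1+\gamma<2$. On the other hand,

$$\psi(\varepsilon/2)\ge\frac\varepsilon4\,\lambda_0\exp(\beta\varepsilon/4)\ge2.$$

2. Put $\omega=136\eta r\le34r$ and fix $j$. The function $\ln\psi'$ is $\beta$-Lipschitz, and $\beta|D_j-\omega|\le68\beta r=2\eta$. By the mean value theorem,

$$\psi(\zeta_j+D_j-\omega)-\psi(\zeta_j)=\lambda_j\vartheta\,(D_j-\omega)$$

for some $\vartheta>0$ with $|\ln\vartheta|\le3\eta$. Moreover,

$$D_j-D_j/\vartheta\le34r\big(\exp(3\eta)-1\big)\le34r\cdot4\eta=\omega.$$

Therefore $\vartheta(D_j-\omega)\le D_j$. Summing over $j$ gives (2.3). □

## 3 Numerical method for networks

### 3.1 Description

The grid of levels is $\mathcal Z=(\delta\mathbb N\cap[0,8])^k$. For $y\in\mathbb R^k_+$, we denote by $y^+$ the point of $(\delta\mathbb N)^k$ such that $y_j<y_j^+\le y_j+\delta$ for all $j$.

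The grid of multipliers is $\Lambda=\Lambda_1^k$. Here $\Lambda_1$ is a set of $O(L/\varepsilon)$ positive numbers such that every point of $[\lambda_0,\lambda_0\exp(\beta\varepsilon/2)]$ is within a factor $\exp(\eta)$ of one of them. Thus

$$|\mathcal Z|=O\big((L/\varepsilon^3)^k\big),\qquad|\Lambda|=O\big((L/\varepsilon)^k\big). \tag{3.1}$$

For $\lambda\in\Lambda$, we use the Lagrangian

$$H_\lambda(c,y,s)=c+\lambda\cdot(y+\kappa s),$$

in which the size is slightly penalized. By linearity,

$$H_\lambda(e\cdot Q)=H_\lambda(c_e,a_e,s_e)+\theta_eH_\lambda(Q). \tag{3.2}$$

For every node $v$, level $b\in\mathcal Z$ and multiplier $\lambda\in\Lambda$, the method computes two costs $A(v,b)$ and $B(v,b)$, and a triple $Q(v,b,\lambda)$ called a *label*. Initially $A(o,0)=0$, all the other costs are $+\infty$, and the labels are undefined. To *offer* a number to an entry of $A$ or $B$ means to replace the entry by this number if it is smaller. Offers to levels outside $\mathcal Z$ are ignored. There are three rules.

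1. *Dynamic programming step.* For every arc $e$ from $v$ to $w$ and every $b\in\mathcal Z$, offer $c_e+\theta_eB(w,b)$ to $A\big(v,(a_e+\theta_eb)^+\big)$.

2. *Lagrangian step.* The label $Q(v,b,\lambda)$ is a minimizer of $H_\lambda$ among the following candidates, if there are any:
   - the triple $(A(v,b),b,0)$, provided that $A(v,b)<+\infty$;
   - the triples $e\cdot Q(w,b,\lambda)$, where $e$ goes from $v$ to $w$, the label $Q(w,b,\lambda)$ is defined, and both $e$ and this label have size at most $r$.

3. *Return to the grid.* For every label $(c,y,s)$ at the node $v$, offer $c$ to $B(v,y^+)$.

Every label has size at most $2r$. Rule 2 involves no rounding and keeps only one label per node for each pair $(b,\lambda)$.

### 3.2 Complexity and error analysis

**Lemma 6.** *Under assumption 3, the three rules can be carried out in*

$$O\big(m'(L/\varepsilon^3)^k+\tau(L^2/\varepsilon^4)^k\big)$$

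*operations. Every label $Q(v,b,\lambda)$ is obtained from a triple $(A(w,b),b,0)$ by the action of finitely many arcs. Every finite entry $A(v,b)$ or $B(v,b)$ is the cost of a route from $v$ whose consumption is at most $b$.*

*Proof.* By (3.2), the best arc of a bundle in rule 2 depends only on $\lambda$. We select these arcs once, in $O(m'|\Lambda|)$ operations.

In case (a), we treat the nodes in reverse topological order, and apply rules 1, 2 and 3 in this order at each node.

In case (b), we treat the levels in increasing lexicographic order. Since the discounts are equal to 1, every offer made from the level $b$ goes to a strictly larger level. The entries $A(\cdot,b)$ and $B(\cdot,b)$ are therefore final when $b$ is reached. For each $\lambda$, we run Dijkstra's algorithm on the reversed arcs of size at most $r$, with the keys $H_\lambda$ and the initial labels $(A(v,b),b,0)$. A settled node is expanded only if its label has size at most $r$.

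By (3.2), the action of an arc does not decrease the key. The nodes are thus settled in order of nondecreasing keys, and a candidate coming from a node settled after $v$ cannot improve the label of $v$. Hence rule 2 holds. With Fibonacci heaps, one run takes $O(\tau)$ operations. We then make the offers of rules 1 and 3 from the level $b$.

In both cases, rule 1 takes $O(m'|\mathcal Z|)$ operations, and rules 2 and 3 take $O(\tau|\mathcal Z||\Lambda|)$. The bound follows from (3.1).

Finally, each entry or label other than $A(o,0)$ is derived from one which is already final, and we store a pointer to the latter. By induction, a label $(c,y,s)$ represents a route of cost $c$ and consumption at most $y$, and an entry at the level $b$ represents a route of consumption at most $b$. We also store the exact value of this route, at constant extra cost. □

The next proposition is the central estimate. It holds whatever the number of arcs of the route.

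**Proposition 7.** *Let assumption 3 hold. For every admissible route from a node $v$, of value $(c^*,y^*)$, there exists $\hat b\in\mathcal Z$ such that*

$$B(v,\hat b)\le c^*+\gamma\qquad\text{and}\qquad\hat b\le y^*+\varepsilon.$$

*Proof.* (a) *The invariant.* Let $v=v_0,\dots,v_N=o$ be the nodes of the route, and let $e_i$ be its arc from $v_{i-1}$ to $v_i$. Set

$$P_i=\theta_{e_1}\cdots\theta_{e_i}\in[1/4,1],\qquad Q_i^*=(c_i^*,y_i^*,s_i^*)=e_{i+1}\cdots e_N\cdot(0,0,0).$$

We have $P_iQ_i^*\le Q_0^*$ and $s_0^*=1-P_N+|y^*|_1$. Therefore

$$P_ic_i^*\le1,\qquad P_iy_i^*\le1,\qquad P_is_i^*\le k+1. \tag{3.3}$$

With a pair $(i,b)\in\{0,\dots,N\}\times\mathcal Z$ such that $A(v_i,b)<+\infty$, we associate

$$\Delta=P_i\big(A(v_i,b)-c_i^*\big),\qquad\zeta=P_i\big(b-y_i^*-2\kappa s_i^*\big).$$

We call the pair *good* if $\Delta+\Psi(\zeta)\le0$. The pair $(N,0)$ is good. From now on, $(i,b)$ is a good pair with the smallest possible $i$.

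By (3.3) and the inequality $2\kappa(k+1)\le\varepsilon/2$, we have $\Delta\ge-1$ and $\zeta\ge-5/4$. Lemma 5 gives $\zeta\le\varepsilon/2$. It follows that

$$P_i(b-y_i^*)\le\varepsilon,\qquad b\le4(1+\varepsilon)\le6. \tag{3.4}$$

It also follows that we can choose $\lambda\in\Lambda$ with $|\ln(\lambda_j/\psi'(\zeta_j))|\le\eta$ for all $j$.

(b) *One Lagrangian phase.* For $t\le i$, let

$$Q_t=Q(v_t,b,\lambda),\qquad\bar Q_t=e_{t+1}\cdots e_i\cdot\big(A(v_i,b),b,0\big).$$

The first triple is the computed label. The second is obtained by following the reference route between $v_t$ and $v_i$.

Start from $t=i$. Decrease $t$ by one as long as $t\ge1$ and the sizes of $e_t$, $Q_t$ and $\bar Q_t$ are all at most $r$. By rule 2, (3.2) and induction, at every index reached the label $Q_t$ is defined, both triples have size at most $2r$, and

$$H_\lambda(Q_t)\le H_\lambda(\bar Q_t). \tag{3.5}$$

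Let now $t$ be the index at which this procedure stops. Write $Q_t=(c,y,s)$ and $\bar Q_t=(\bar c,\bar y,\bar s)$. By (2.1), $P_t(\bar Q_t-Q_t^*)=P_i(\bar Q_i-Q_i^*)$, that is,

$$P_t(\bar c-c_t^*)=\Delta,\qquad P_t(\bar y-y_t^*)=P_i(b-y_i^*),\qquad P_ts_t^*=P_is_i^*+P_t\bar s. \tag{3.6}$$

Define

$$\Delta'=P_t(c-c_t^*),\qquad D=P_t\big(y-\bar y+\kappa(s-\bar s)\big).$$

By lemma 4, both $y$ and $\bar y$ are within $16r$ of $b$, so that $|D|_\infty\le34r$. By (3.5) and (3.6), $\Delta'\le\Delta-\lambda\cdot D$. Adding (2.3), we obtain

$$\Delta'+\Psi(\zeta+D-136\eta r)\le0. \tag{3.7}$$

The identities (3.6) also give

$$P_t\big(y-y_t^*-2\kappa s_t^*\big)=\zeta+D-\kappa P_t(s+\bar s). \tag{3.8}$$

Finally, $y\le6+16r$ by (3.4). Thus $y^+\in\mathcal Z$, and rule 3 yields $B(v_t,y^+)\le c$.

(c) *The phase ends at $t=0$.* Suppose that $t\ge1$. Let $e=e_t$ and $b'=(a_e+\theta_ey^+)^+$. Two roundings separate $b'$ from $a_e+\theta_ey$, so

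$$P_{t-1}(b'-y_{t-1}^*)\le P_t(y-y_t^*)+2\delta. \tag{3.9}$$

By (3.4) and (3.6), the right-hand side is at most $\varepsilon+32r+2\delta\le1$. With (3.3), this shows that $b'\le8$, hence $b'\in\mathcal Z$. Rule 1 gives $A(v_{t-1},b')\le c_e+\theta_ec$, and therefore

$$P_{t-1}\big(A(v_{t-1},b')-c_{t-1}^*\big)\le\Delta'. \tag{3.10}$$

Since the procedure stopped at $t\ge1$, we have $s+\bar s+s_e>r$. Using (3.8), (3.9) and $P_{t-1}s_{t-1}^*=P_{t-1}s_e+P_ts_t^*$, we get

$$\begin{aligned}
P_{t-1}\big(b'-y_{t-1}^*-2\kappa s_{t-1}^*\big)
&\le\zeta+D+2\delta-\kappa P_t(s+\bar s)-2\kappa P_{t-1}s_e\\
&\le\zeta+D+2\delta-\kappa r/4\\
&=\zeta+D-148\eta r.
\end{aligned}$$

Together with (3.7), (3.10) and the monotonicity of $\Psi$, this shows that $(t-1,b')$ is good. This contradicts the choice of $i$.

(d) *Conclusion.* We have $t=0$ and $P_t=1$. Since $\Delta'\ge-1$ and $\zeta+D-136\eta r\ge-2$, the first part of lemma 5 applies to (3.7). It gives

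$$c\le c^*+\gamma,\qquad\zeta+D\le\varepsilon/2+136\eta r.$$

By (3.3) and (3.8),

$$y^+-y^*\le\frac\varepsilon2+136\eta r+2\kappa(k+1)+\delta\le\frac\varepsilon2+2\kappa(k+2)=\varepsilon.$$

The level $\hat b=y^+$ has the required properties. □

A change of units turns the additive error on the consumption into a relative one.

**Theorem 8.** *Let assumption 3 hold and let $\varepsilon,\gamma\in(0,1/2]$. In*

$$O\big(m'(L^2/\varepsilon^3)^k+\tau(L^3/\varepsilon^4)^k\big)$$

*operations, one can compute for every node $v$ a list of $O((L/\varepsilon)^k)$ routes from $v$, given by pointers and with their values, having the following property. For every admissible route from $v$ of value $(c,y)$, the list contains a route whose value satisfies*

$$\hat c\le c+\gamma,\qquad\hat y+\gamma\le(1+\varepsilon)(y+\gamma). \tag{3.11}$$

*Proof.* Consider the $O(L^k)$ vectors $\rho\in[\gamma,2]^k$ whose coordinates are integer powers of 2. For each of them, divide the $j$-th consumption of every arc by $\rho_j$, and run the method with the parameters $(\varepsilon/4,\gamma)$. Partition $[0,8]^k$ into $O(\varepsilon^{-k})$ cubes of side at most $\varepsilon/4$. For each node $v$ and each cube, put into the list the route of the smallest finite entry $B(v,b)$ with $b$ in the cube, if there is one. The complexity follows from lemma 6.

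Given an admissible route, choose $\rho$ such that $y+\gamma\le\rho\le2(y+\gamma)$. The route remains admissible in the new units. Proposition 7 provides a level $\hat b$. The route retained in the cube of $\hat b$ satisfies, in the original units,

$$\hat c\le c+\gamma,\qquad\hat y\le y+\frac\varepsilon2\rho\le y+\varepsilon(y+\gamma).$$

This is (3.11). □

### 3.3 Constrained shortest paths

**Theorem 9.** *Consider a directed graph with $n\ge2$ nodes, $m$ arcs and a target $o$. Each arc carries $k+1$ weights in $\{0,\dots,W\}$, where $W\ge1$. Let $\varepsilon\in(0,1/2]$. A deterministic algorithm computes in*

$$O\Big((m+n\ln n)\big(\varepsilon^{-4}\ln^3(nW/\varepsilon)\big)^k\Big)$$

*operations, for every node $v$, a list of walks from $v$ to $o$ with the following property. For every path from $v$ to $o$ with total weights $(c,y)\in\mathbb N\times\mathbb N^k$, the list contains a walk whose total weights satisfy*

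$$\hat c\le c,\qquad\hat y\le(1+\varepsilon)y.$$

*In particular, for $k=1$, a given source and a given feasible budget on the first weight, one obtains within the same bound a path that respects the budget and minimizes the second weight up to a factor $1+\varepsilon$.*

*Proof.* Remove the arcs leaving $o$, set all discounts to 1, and divide the weights by $nW$. Every simple path to $o$ is then an admissible route. Apply theorem 8 with the parameters $\varepsilon/2$ and $1/(2nW)$. In the original units, (3.11) reads

$$\hat c\le c+\frac12,\qquad\hat y\le y+\frac\varepsilon2\Big(y+\frac12\Big).$$

Since the weights are integers, $\hat c\le c$, and $\hat y_j=0$ whenever $y_j=0$. If $y_j\ge1$, then $\hat y_j\le(1+\varepsilon)y_j$.

For the last statement, select the best listed walk among those which respect the budget. Following its pointers visits each stored entry or label at most once. Removing its cycles increases no weight. □

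## 4 Stochastic problems

In this section, assumption 1 holds and $\varepsilon,\gamma\in(0,1/2]$ are fixed. The reduction to networks rests on two observations. After a very unlikely history, Lagrange relaxation is accurate enough. The histories of probability greater than $1/2$ form a single path, to which theorem 8 applies.

### 4.1 The decision graph

We represent the problem by an acyclic graph of size $O(M)$. Each pair $(t,x)$ is a *decision node*. If $t=T$, it has a single arc, which leads to a final node $o$ and carries the vector $(\phi_j(x))_j$. If $t<T$, it has one arc for each $u\in U$, carrying $(\ell_{j,t}(x,u))_j$.

The arc of the control $u$ leads to a binary tree of *chance nodes*, which reveals $\xi_{t+1}$ by successive splittings of the events of positive probability. The leaf of the event $i$ is identified with $(t+1,F_t(x,u,i))$. Each chance node thus has a *main branch*, of conditional probability $1-q$, and a *side branch*, of conditional probability $q\in(0,1/2]$.

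A *history* from a node $v$ is a walk along arcs and branches starting at $v$. Its probability is the product of the probabilities of its branches. A *plan* from $v$ selects an arc after each history ending at a decision node; we only consider the histories compatible with these selections.

The *value* $(c,y)\in[0,1]\times[0,1]^k$ of a plan is the expected sum of the vectors met before $o$. The plans from $(t,x)$ are exactly the control processes starting from $(t,x)$, with $c=J_0$ and $y=(J_1,\dots,J_k)$.

### 4.2 Lagrange relaxation after unlikely histories

We set

$$\alpha=\frac{\gamma}{8(k+1)},\qquad d=\Big\lceil\log_2\frac{4(k+1)}{\gamma}\Big\rceil=O(L).$$

Consider the geometric sequence with first term $\alpha/2$ and ratio $1+\varepsilon/3$, stopped at its first term greater than $2/\alpha$. Let $\Lambda^0$ be the set of the $O((L/\varepsilon)^k)$ vectors of $\mathbb R^k$ with coordinates in this sequence.

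For each $\lambda\in\Lambda^0$, backward induction selects in $O(M)$ operations one arc per decision node, so that the resulting plans minimize $c+\lambda\cdot y$ from every node. We call them *Lagrangian plans*. Any continuation of a Lagrangian plan is again Lagrangian.

**Definition 10.** *A plan has* rank at most $l$ *if its continuation after every history of probability at most $2^{-l}$ is a Lagrangian plan.*

The plans of rank at most 0 are the Lagrangian plans. If a plan has rank at most $l\ge1$, its continuation after a history of probability at most $1/2$ has rank at most $l-1$.

**Lemma 11.** *For every plan of value $(c,y)$, there is a plan from the same node, of rank at most $d$, whose value satisfies*

$$c'\le c+\gamma/2,\qquad y'\le(1+\varepsilon/3)y+\gamma/2.$$

*Proof.* (a) Let $(c,y)$ be the value of any plan, and let $(c^\lambda,y^\lambda)$, $\lambda\in\Lambda^0$, be the values of the Lagrangian plans from the same node. Let $\mu_0,\dots,\mu_k\ge0$ have sum 1. Each ratio $(\mu_j+\alpha)/(\mu_0+\alpha)$ lies in $[\alpha/2,2/\alpha]$. Choose $\lambda\in\Lambda^0$ such that $\lambda_j$ lies between this ratio and $1+\varepsilon/3$ times this ratio, for $j=1,\dots,k$. Then

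$$\begin{aligned}
\mu_0c^\lambda+\sum_{j=1}^k\mu_jy_j^\lambda
&\le(\mu_0+\alpha)(c^\lambda+\lambda\cdot y^\lambda)\le(\mu_0+\alpha)(c+\lambda\cdot y)\\
&\le\mu_0c+\Big(1+\frac\varepsilon3\Big)\sum_{j=1}^k\mu_jy_j+2(k+1)\alpha.
\end{aligned}$$

Since $2(k+1)\alpha=\gamma/4$, the minimax theorem gives a convex combination of the points $(c^\lambda,y^\lambda)$ which is at most $\big(c+\gamma/4,\ (1+\varepsilon/3)y+\gamma/4\big)$.

(b) For the plan of the lemma, consider the histories $h$ at which the probability first becomes at most $2^{-d}$. Their probabilities $P_h$ have sum at most 1. Let $K_h\subset[0,1]^{k+1}$ be the set of values of the Lagrangian plans from the end of $h$. Applying (a) to the continuation after $h$ gives a point $w_h\in\operatorname{conv}K_h$.

The Shapley–Folkman lemma [18] states that a point in the sum of the convex hulls of finitely many subsets of $\mathbb R^{k+1}$ has a decomposition in which all terms, except at most $k+1$, belong to the subsets themselves. We apply it to the sets $P_hK_h$ and to the point $\sum_hP_hw_h$. We then replace each exceptional term by an arbitrary point of the corresponding set. This changes each coordinate of the sum by at most $(k+1)2^{-d}\le\gamma/4$.

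We have thus selected one Lagrangian plan for each $h$. Using it after $h$, and keeping the earlier decisions, gives the required plan. □

### 4.3 Recursion on the rank

**Description** We build lists $\mathcal L_0(v),\dots,\mathcal L_d(v)$ of plans from each node $v$. The list $\mathcal L_0(v)$ consists of the Lagrangian plans. Given the lists $\mathcal L_{l-1}$, we define an acyclic network $\mathcal N_l$ on the nodes of the decision graph, with three kinds of arcs.

- The arcs leaving the decision nodes are kept, with discount 1.
- Let $v$ be a chance node whose main branch leads to $w$ and whose side branch, of probability $q$, leads to $w'$. Each plan of $\mathcal L_{l-1}(w')$, of value $(c,y)$, gives an arc from $v$ to $w$ with discount $1-q$, cost $qc$ and consumption $qy$.
- For $v\ne o$, each plan of $\mathcal L_{l-1}(v)$ gives an arc from $v$ to $o$, with discount 1, carrying the value of this plan.

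A route of $\mathcal N_l$ defines a plan with the same value. An arc of the second kind prescribes the plan to be used if the side branch occurs. An arc of the third kind prescribes the plan to be used from the current node onwards.

We define the lists $\mathcal L_l$ by applying theorem 8 to $\mathcal N_l$, with the parameters

$$\varepsilon'=\frac{\varepsilon}{4d},\qquad\gamma'=\frac{\gamma}{2d}.$$

**Complexity and error analysis**

**Lemma 12.** *Let $0\le l\le d$. For every plan from $v$ of rank at most $l$ and value $(c,y)$, the list $\mathcal L_l(v)$ contains a plan whose value satisfies*

$$\hat c\le c+l\gamma',\qquad\hat y+\gamma'\le(1+\varepsilon')^l(y+\gamma').$$

*Proof.* For $l=0$, the plan itself is in the list. Let $l\ge1$, and assume that the result holds for $l-1$.

Starting from $v$, follow the plan at the decision nodes and the main branch at the chance nodes. Stop when $o$ is reached or when the probability of the history becomes at most $1/2$. Since a main branch has probability at least $1/2$, the final history has probability greater than $1/4$.

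Consider this final history, together with the histories that leave it by a side branch and end just after that branch. Their probabilities sum to 1. Each of them either ends at $o$ or has probability at most $1/2$, so its continuation has rank at most $l-1$. Replace each of these continuations by the plan given by the induction hypothesis.

The resulting plan is described by a route of $\mathcal N_l$. The product of the discounts of this route is the probability of the final history. Its value $(\tilde c,\tilde y)$ is that of a plan, hence lies in $[0,1]^{k+1}$. The route is therefore admissible.

The consumption incurred before the replaced continuations is nonnegative and unchanged. Averaging the inequalities of the induction hypothesis thus gives

$$\tilde c\le c+(l-1)\gamma',\qquad\tilde y+\gamma'\le(1+\varepsilon')^{l-1}(y+\gamma').$$

We conclude by applying (3.11) to this route. □

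**Theorem 13.** *Let assumption 1 hold, let $k$ be fixed, let $\varepsilon,\gamma\in(0,1/2]$, and put $L=\ln(1/(\varepsilon\gamma))$. A deterministic algorithm computes in*

$$O\big(T\cdot|S|\cdot|U|\cdot I\cdot\varepsilon^{-4k}L^{7k+1}\big)$$

*operations, for every initial time and state, a list of $O((L^2/\varepsilon)^k)$ non-randomized control processes, together with their criteria. For every control process $u$ with this initial condition, the list contains a control process $\hat u$ such that*

$$J_0(\hat u)\le J_0(u)+\gamma,\qquad J_j(\hat u)\le(1+\varepsilon)J_j(u)+\gamma,\quad j=1,\dots,k.$$

*Each listed control process is a feedback on the time, the state, and a memory variable taking $O(\varepsilon^{-4k}L^{7k+1})$ values.*

*Proof.* We take the lists $\mathcal L_d$ at the decision nodes. Given a plan of value $(c,y)$, apply lemma 11 and then lemma 12. We have $d\gamma'=\gamma/2$ and $(1+\varepsilon')^d\le\exp(\varepsilon/4)\le1+\varepsilon/3$. Hence $\hat c\le c+\gamma$ and

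$$\hat y\le\Big(1+\frac\varepsilon3\Big)\Big[\Big(1+\frac\varepsilon3\Big)y+\frac\gamma2\Big]+\frac\varepsilon3\gamma'\le(1+\varepsilon)y+\gamma.$$

We next count the operations. We have $1/\varepsilon'=O(L/\varepsilon)$ and $\ln(1/(\varepsilon'\gamma'))=O(L)$. All lists therefore have $O((L^2/\varepsilon)^k)$ elements. Each network has $O(M)$ nodes and bundles, and $O(M(L^2/\varepsilon)^k)$ arcs. By theorem 8, one round takes

$$O\Big(M\Big(\frac{L^2}{\varepsilon}\Big)^k\Big(\frac{L^5}{\varepsilon^3}\Big)^k+M\Big(\frac{L^7}{\varepsilon^4}\Big)^k\Big)=O\big(M\varepsilon^{-4k}L^{7k}\big)$$

operations. There are $d=O(L)$ rounds, and the Lagrangian plans only require $O(M(L/\varepsilon)^k)$ operations.

Finally, call *record* any entry, label or Lagrangian plan stored during the computation. Each node has $O(\varepsilon^{-4k}L^{7k+1})$ records. After following the pointers to earlier records at the same node, a record at a decision node specifies an arc and a record at its head. A record at a chance node specifies a record for each of the two branches. The index of the current record is therefore a sufficient memory variable. □

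**Corollary 14.** *Under the assumptions of theorem 13, let $\hat V(z)$ be the minimum in (1.2) restricted to the computed list. Then, for all $z\in\mathbb R_+^k$,*

$$\hat V\big((1+\varepsilon)z+\gamma\big)-\gamma\le V(z)\le\hat V(z). \tag{4.1}$$

*If $k=1$ and $V(z)<+\infty$, one can also compute in $O(M\varepsilon^{-4}L^8)$ operations a control process $\hat u$ such that*

$$J_1(\hat u)\le z+\gamma,\qquad J_0(\hat u)\le(1+\varepsilon)V(z)+\gamma. \tag{4.2}$$

*Proof.* The second inequality of (4.1) holds because the list consists of control processes. The first is trivial if $V(z)=+\infty$, and otherwise follows from theorem 13 applied to an optimal control process. For (4.2), exchange the roles of the two criteria in theorem 13, and minimize $J_0$ over the listed control processes satisfying $J_1\le z+\gamma$. □

**Remark 15.** *1. The probabilities may depend on the state and the control, so the Markov chain approximations of continuous-time problems in [14, Section 5.2] are covered. For given $S$, $U$, $I$, $\varepsilon$ and $\gamma$, the complexity is proportional to the number of time steps, instead of its cube.*

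*2. Consider a stationary problem with infinite horizon, discount factor $\varrho\in(0,1)$ and criteria $(1-\varrho)\,\mathbb E\sum_t\varrho^t\ell_j(X_t,u_t)$, where $0\le\ell_j\le1$. Truncation at $T=\lceil\ln(2/\gamma)/(1-\varrho)\rceil$ lowers each criterion by at most $\gamma/2$. Theorem 13, used with $\gamma/2$, then gives (1.4) in $O\big(|S|\,|U|\,I\,(1-\varrho)^{-1}\varepsilon^{-4k}L^{7k+2}\big)$ operations.*

**Conclusion** For a fixed number of constraints and a fixed accuracy in the sense of (1.4), the problem with non-randomized controls costs only a constant multiple of one unconstrained backward induction. The constant is independent of the horizon, the number of states and the transition probabilities.

Three limitations remain.

- In the stochastic case, the tolerance $\gamma$ is not removed, whereas the schemes of [12, 14] make no error on one criterion. Using (4.2) with $z-\gamma$ in place of $z$ gives an exactly feasible control whenever $V(z-\gamma)<+\infty$, but its cost is then compared with $V(z-\gamma)$.
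- The bound of theorem 9 depends on $\ln W$, unlike that of [11].
- For one constraint, the exponent of $1/\varepsilon$ is 4, against 2 in [14], and the constants in (2.2) are not optimized. The gain is asymptotic, for long horizons, and we have not tested the method numerically.
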